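\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\Y}{\mathcal{Y}}
\allowdisplaybreaks

\title{Half-Period Laws for the Asymmetry of Strong CLFs\\ in Positive Control of Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent direct inverse optimal designs for positive systems start from a ``strong'' control Lyapunov function (CLF), one that can be made to decrease without the input dropping below its equilibrium value. We ask how asymmetric such a CLF must be when the plant is open-loop unstable. Asymmetry is measured by the infimum of the $s\ge1$ for which $V(\xi^{-1/s})\le V(\xi)$ near the equilibrium. For single-input plants with a stabilizable, exponentially unstable linearization, every strong CLF, including nonconvex and degenerate ones, has asymmetry at least $s^*>1$, a quantity that depends only on the unstable eigenvalues. If no eigenvalue is on the imaginary axis or the positive real axis, $s^*$ is the exact infimum over local strong CLFs. When the unstable spectrum is one pair $\sigma\pm i\beta$, we find $s^*=e^{\pi\sigma/\beta}$. For several pairs we prove bounds and two contrasting laws. As the growth rates tend to zero at fixed distinct frequencies, $\ln s^*$ is asymptotic to the \emph{largest} of the numbers $\pi\sigma_j/\beta_j$. When the growth rates are uniformly separated, $\ln s^*$ equals their \emph{sum}, up to a bounded error. For plants that are linear in the logarithm of the state, the same constant governs global CLFs, even if the input may take all positive values.
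\end{abstract}

\section{Introduction}

We study the shape of CLFs for the positive system
\begin{equation}\label{sys}
\dot\xi=f(\xi)+g(\xi)\,\omega,\qquad \xi\in(0,\infty)^n,\quad \omega\in(0,\infty),
\end{equation}
where $f,g$ are $C^1$ and $f(\one)+g(\one)=0$ at $\one=[1,\dots,1]\T$. The linearization at $\xi=\one$, $\omega=1$ is
\begin{equation}
A=D(f+g)(\one),\qquad B=g(\one).
\end{equation}
Throughout, \emph{$(A,B)$ is stabilizable by sign-unrestricted feedback, and $A$ has an eigenvalue with positive real part.} We call such eigenvalues unstable.

\paragraph*{Two CLF conditions and a question.}
Krstic \cite{Krstic} develops inverse optimal control for \eqref{sys} under two conditions, each imposed for $\xi\ne\one$:
\begin{align}
\text{general:}\qquad &L_gV\ge0\ \Rightarrow\ L_fV<0,\label{weak}\\
\text{strong:}\qquad &L_gV\ge0\ \Rightarrow\ L_fV+L_gV<0.\label{strong}
\end{align}
The strong condition says that some input $\omega\ge1$ makes $V$ decrease. It is the hypothesis of the inverse optimal universal formula and of the direct contractor design \cite[Theorems 4 and 6]{Krstic}. That paper emphasizes that positivity calls for asymmetry, and it anticipates difficulty with open-loop unstable plants. Yet its Volterra-type CLFs, built from $\Omega(S)=S-1-\ln S$ as in \cite{KrsticAsym}, are symmetric to leading order at the equilibrium. So we ask: \emph{how much asymmetry does instability force on a strong CLF?}

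A \emph{local strong CLF} is a $C^1$ function on a neighborhood of $\one$ that is positive definite at $\one$ and satisfies \eqref{strong}. For $s\ge1$, call $V$ \emph{$s$-reciprocal} on a set if, on that set,
\begin{equation}\label{recip}
\boxed{V\big(\xi^{-1/s}\big)\le V(\xi)}
\end{equation}
with powers taken componentwise. The \emph{asymmetry} $\alpha(V)\in[1,\infty]$ is the infimum of the $s$ for which $V$ is $s$-reciprocal near $\one$. This is Minkowski's measure of asymmetry \cite{Grunbaum}, taken about the equilibrium, for small sublevel sets in the coordinates $\ln\xi$. It is unchanged when $V$ is composed with a strictly increasing function.

\paragraph*{Literature on one-sided inputs.}
Controllability and stabilizability with one-sided inputs are classical \cite{Brammer,Smirnov,Heemels}, and a universal formula is given in \cite{LinSontag}. Duality for convex Lyapunov functions under conic constraints, whose viewpoint we adopt, is developed in \cite{Goebel}. Asymmetric Lyapunov functions \cite{LiLin} and ellipsoids centered at shifted equilibria \cite{Braun} are used to enlarge regions of attraction under asymmetric saturation. The growth of a focus over half a turn, which is our basic constant, is familiar from planar null controllable regions \cite{HuLinQiu}.

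The closest obstruction we know of is due to Leyva and Espinoza \cite{Leyva}. Under a nondegeneracy assumption, they show that a $C^2$ CLF for a one-sided input, with positive definite Hessian $P$, must satisfy $A\T P+PA\le0$. This excludes one class of nearly symmetric CLFs for unstable plants. We are not aware of an earlier bound on asymmetry that covers all strong CLFs, or of a determination of the best constant.

\paragraph*{Results.}
\begin{enumerate}
\item \emph{The least asymmetry is spectral.} Every local strong CLF has $\alpha(V)\ge s^*$, where $s^*>1$ depends only on the unstable eigenvalues. No convexity, homogeneity, or nondegeneracy of $V$ is assumed. If $A$ has no eigenvalue on the imaginary axis or the positive real axis, then $\inf_V\alpha(V)=s^*$.
\item \emph{Exact value for one unstable pair.} If the unstable eigenvalues are one simple pair $\sigma\pm i\beta$, then $s^*=e^{\pi\sigma/\beta}$, in any state dimension.
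\item \emph{From maximum to sum.} For several nonreal pairs we give explicit bounds. Weakly unstable modes of fixed distinct frequencies cost, to first order, only as much as the worst of them. For modes with separated growth rates the costs multiply, up to a constant that depends only on the separation.
\item \emph{Inputs below equilibrium do not help globally, for log-linear plants.} For such plants, $s^*$ also bounds the global asymmetry of CLFs that satisfy only \eqref{weak}.
\end{enumerate}

\paragraph*{Organization.}
Section \ref{sec-pp} presents the result for a predator-prey model. Section \ref{sec-gauge} defines and bounds $s^*$. Section \ref{sec-main} proves that it is the least asymmetry. Section \ref{sec-laws} gives the sum and maximum laws. We write $a_-=\max\{-a,0\}$.

\section{Predator-Prey Benchmark with Cooperating Prey}\label{sec-pp}

Let the prey's growth rate increase with its concentration:
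\begin{equation}\label{pp}
\dot X=(X^\mu-Y)X,\qquad \dot Y=(X-U)Y,\qquad 0<\mu<2 .
\end{equation}
The input is the harvesting rate, $\omega=U$, and $\mu=0$ would give the benchmark of \cite{Krstic}. The linearization at $X=Y=U=1$ is controllable, with eigenvalues $\sigma\pm i\beta$, where $\sigma=\mu/2$ and $\beta=\sqrt{4-\mu^2}/2$. The following is a special case of Theorems \ref{thm-bounds} and \ref{thm-main}.

\begin{theorem}[Least asymmetry for predator-prey]\label{thm-pp}
Over all local strong CLFs of \eqref{pp},
\begin{equation}
\boxed{\ \inf_V\alpha(V)=\exp\frac{\pi\mu}{\sqrt{4-\mu^2}}\ }
\end{equation}
\end{theorem}

For $\mu=0.5,\,1,\,1.5$ the values are about $2.25,\ 6.13,\ 35.2$.

\paragraph*{Biological interpretation.}
In the linearization, the prey deviation $x=\ln X$ obeys $\ddot x-\mu\dot x+x=U-1$. After the half-period $T=\pi/\beta$,
\begin{equation}\label{half}
x(T)=-e^{\sigma T}x(0)+\int_0^Te^{\sigma t}\,\frac{\sin\beta t}{\beta}\,\big(U(T-t)-1\big)\,dt .
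\end{equation}
The kernel is nonnegative. Under any overharvesting policy, $U\ge1$, a prey deficit therefore turns into a surplus at least $e^{\sigma T}$ times as large. A compact invariant set of the linearization must extend that many times farther toward surplus than toward deficit.

With several modes, a sum of oscillations can stay positive for longer than any one of them does. The next section takes all such sums into account.

\section{Building the Invariant $s^*$ from the Unstable Modes}\label{sec-gauge}

Let $\chi$ be the monic polynomial whose roots are the unstable eigenvalues of $A$, with multiplicity. Let $\Y$ be the space of real solutions of $\chi(-d/dt)\,y=0$. Its elements are analytic and decay as $t\to\infty$. Write $S_ty=y(\cdot+t)$.

For $s\ge1$, an \emph{$s$-gauge} is a sublinear (convex and positively homogeneous) function $h:\Y\to[0,\infty)$, not identically zero, such that
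\begin{subequations}
\begin{align}
h(y)&\le h(S_ty) &&\text{whenever } t\ge0 \text{ and } y\ge0\text{ on }[0,t],\label{H1}\\
h(-y)&\le s\,h(y) &&\text{for all } y\in\Y.\label{H2}
\end{align}
\end{subequations}
Define
\begin{equation}
\boxed{s^*=\inf\{s\ge1:\ \text{an $s$-gauge exists}\}}
\end{equation}
with $\inf\emptyset=\infty$. This number depends only on $\chi$.

To connect $\Y$ with the plant, choose linear coordinates in which $A=\operatorname{diag}(A_+,A_0)$ and $B=(B_+,B_0)$, where $A_+$ has characteristic polynomial $\chi$. Stabilizability makes $(A_+,B_+)$ controllable. Hence
\begin{equation}\label{ident}
p\ \longmapsto\ y_p(t)=p\T e^{-A_+t}B_+
\end{equation}
is an isomorphism onto $\Y$. Under it, $S_t$ is the flow of $\dot p=-A_+\T p$, and $y_p(0)=p\T B_+$. We write $h(p)$ for $h(y_p)$. The next lemma is proven in Appendix \ref{app-lemma}.

\begin{lemma}\label{lem}
Every $s$-gauge is positive on $\Y\setminus\{0\}$.
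\end{lemma}

When $\chi$ has no real root, list its roots with multiplicity as $\sigma_j\pm i\beta_j$, $j=1,\dots,m$, with $\beta_j>0$. The half-periods and half-period growth factors are
\begin{equation}
T_j=\frac{\pi}{\beta_j},\qquad s_j=e^{\pi\sigma_j/\beta_j}.
\end{equation}

\begin{theorem}[Half-period bounds]\label{thm-bounds}
If $\chi$ has a real root, then $s^*=\infty$. Otherwise
\begin{equation}\label{bounds}
\boxed{\ \max_j s_j\ \le\ s^*\ \le\ \prod_{j=1}^m(1+s_j)-1\ }
\end{equation}
and, in particular, $s^*=e^{\pi\sigma_1/\beta_1}$ when $m=1$. If, moreover, $\gamma:=\sum_j2\sigma_j/\sqrt{\sigma_j^2+\beta_j^2}<1$, then
\begin{equation}\label{ellip}
s^*\le\frac{1+\gamma}{1-\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $h$ be an $s$-gauge. If $\lambda$ is a real root, then \eqref{H1} for $y=e^{-\lambda t}$ gives $h(y)\le e^{-\lambda}h(y)$, contradicting Lemma \ref{lem}. For a nonreal root, $y=e^{-\sigma_jt}\sin\beta_jt$ is nonnegative on $[0,T_j]$, and $S_{T_j}y=-y/s_j$. Hence $0<h(y)\le h(-y)/s_j\le(s/s_j)h(y)$, so $s\ge s_j$.

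\emph{Upper bound in \eqref{bounds}.} We use the posicast filters of input shaping \cite{Smith,Singer}. The operator $I+s_jS_{T_j}$ lowers the degree of the polynomial $P$ in $P(t)e^{-(\sigma_j\pm i\beta_j)t}$, and annihilates this function when $P$ is constant. Therefore
\begin{equation}\label{posicast}
\prod_{j=1}^m\big(I+s_jS_{T_j}\big)\,y=0,\qquad y\in\Y .
\end{equation}
So $y(t)$ is a combination of later values of $-y$, with positive coefficients that sum to $s=\prod_j(1+s_j)-1$. It follows that $h(y)=\sup_{t\ge0}y(t)_-$ satisfies \eqref{H2}. It is sublinear, not identically zero, and satisfies \eqref{H1} with equality.

\emph{Bound \eqref{ellip}.} The gauge will be the support function of an ellipsoid centered at a shifted equilibrium, a type of set used in \cite{Braun}. Choose coordinates in which $2\int_0^\infty e^{-A_+t}B_+B_+\T e^{-A_+\T t}dt=I$. Then $A_+=J+B_+B_+\T$, with $J$ skew-symmetric of order $2m$, and
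\[
\chi(x)=\det(xI-J)\,\big(1-R(x)\big),\qquad R(x)=x\,B_+\T(x^2I+J\T J)^{-1}B_+ .
\]
The determinant is even in $x$ and $R$ is odd. So the determinant is the even part of $\chi$, and $\det J=\chi(0)\neq0$. For $x>0$,
\[
\frac{1-R(x)}{1+R(x)}=\frac{\chi(x)}{\chi(-x)}=\prod_j\frac{1-R_j(x)}{1+R_j(x)},\qquad R_j(x)=\frac{2\sigma_jx}{x^2+\sigma_j^2+\beta_j^2}\in(0,1).
\]
The addition formula for $\tanh$ gives $R\le\sum_jR_j$. The matrix $Q=(J\T J)^{-1/2}$ commutes with $J$, and
\[
\gamma_0:=B_+\T QB_+=\frac2\pi\int_0^\infty R(x)\frac{dx}{x}\le\frac2\pi\sum_j\int_0^\infty R_j(x)\frac{dx}{x}=\gamma .
\]
Put $N(p)=(p\T Qp/\gamma_0)^{1/2}$ and $\ell(p)=p\T A_+^{-1}B_+$. Along $\dot p=-A_+\T p=Jp-B_+y$, where $y=p\T B_+$, we have $\dot\ell=-y$ and, by Cauchy--Schwarz, $|\dot N|\le|y|$. So $h=N-\ell$ satisfies \eqref{H1}. Skew-symmetry gives $A_+J^{-1}B_+=B_+$, so $\ell(p)=p\T J^{-1}B_+$. Since $(J^{-1})\T Q^{-1}J^{-1}=Q$, Cauchy--Schwarz gives $|\ell|\le\gamma_0N$. Thus $h$ is an $s$-gauge with $s=(1+\gamma)/(1-\gamma)$.
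\end{proof}

\section{Least Asymmetry for General Positive Systems}\label{sec-main}

For the global statement we use log-linear plants,
\begin{equation}\label{loglin}
\dot\xi=\operatorname{diag}(\xi)\big(A\ln\xi+B(\omega-1)\big).
\end{equation}
A \emph{global CLF} is $C^1$, positive definite, and proper on $(0,\infty)^n$, and satisfies \eqref{weak} there. Note that \eqref{strong} implies \eqref{weak}.

\begin{theorem}[The least asymmetry is $s^*$]\label{thm-main}
Let $(A,B)$ be stabilizable and let $A$ have an unstable eigenvalue.
\begin{enumerate}
\item[(a)] Every local strong CLF of \eqref{sys} has $\alpha(V)\ge s^*$.
\item[(b)] Suppose $A$ has no eigenvalue on the imaginary axis or the positive real axis. For every $s>s^*$ there is an $s$-reciprocal local strong CLF that is convex and positively homogeneous of degree two in $\ln\xi$. Hence $\inf_V\alpha(V)=s^*$.
\item[(c)] For the plant \eqref{loglin}, a global CLF that is $s$-reciprocal on $(0,\infty)^n$ must have $s\ge s^*$. Under the hypothesis of (b), the CLF in (b) is global, strong, and $s$-reciprocal on all of $(0,\infty)^n$.
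\end{enumerate}
\end{theorem}

The difficulty in (a) is that the sublevel sets of a degenerate $V$ can be arbitrarily thin in the unstable directions, so that linearizing on a whole sublevel set loses those directions. We rescale by the size of the part of the set where the unstable coordinates dominate, and penalize the rest.

\begin{proof}
In the coordinates $x=\ln\xi$ the plant is $\dot x=F(x)+G(x)(\omega-1)$, with $F(x)=Ax+o(|x|)$ and $G(0)=B$. Regard $V$ as a function of $x$. Then \eqref{recip} reads $V(-x/s)\le V(x)$, and \eqref{strong} reads
\begin{equation}\label{strongx}
\nabla V\T G\ge0\ \Rightarrow\ \nabla V\T F<0,\qquad x\ne0 .
\end{equation}
Either CLF condition forces $\nabla V\ne0$ for $x\neq0$. Split $x=(\zeta,z)$ according to $A=\operatorname{diag}(A_+,A_0)$. If $A=A_+$, omit $z$ below.

\medskip\noindent\emph{Proof of (a).} Let $V$ be $s$-reciprocal near $0$. We construct an $s$-gauge.

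\emph{Step 1: rescaling.} Fix an integer $k\ge1$. Since $A_0-I/k$ is Hurwitz, a linear change of $z$ gives $z\T A_0z\le|z|^2/k$. A further scaling of $z$ gives $|B_0|\le1/k$. The coordinates $\zeta$ stay fixed. Take a small closed ball about $0$ and a level $c>0$ below the minimum of $V$ on its boundary. Let $K$ be the part of the ball where $V\le c$. Then $K$ is a compact neighborhood of $0$, and $-K/s\subset K$. For a small enough ball,
\begin{equation}\label{errors}
|F(x)-Ax|\le|x|/k,\qquad |G(x)-B|\le1/k\qquad\text{on }K .
\end{equation}
Let $r=\max\{|\zeta|:(\zeta,z)\in K,\ |z|\le|\zeta|\}>0$ and $\hat K=K/r$. Every point of $\hat K$ has $|\zeta|\le\max\{1,|z|\}$, and some point has $|z|\le|\zeta|=1$. Define the convex function
\begin{equation}\label{phik}
\phi_k(p)=\max_{(\zeta,z)\in\hat K}\Big(p\T\zeta-\tfrac12|z|^2\Big).
\end{equation}
It satisfies
\begin{equation}\label{phiprop}
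\phi_k\ge0,\qquad\phi_k(0)=0,\qquad\max_{|p|=1}\phi_k(p)\ge\tfrac12,\qquad\phi_k(-p/s)\le\phi_k(p).
\end{equation}
The last property follows from $-\hat K/s\subset\hat K$ and $|z/s|\le|z|$. At a maximizer in \eqref{phik} we have $|z|^2/2\le|p|\max\{1,|z|\}$, and hence
\begin{equation}\label{maxbound}
|\zeta|,\ |z|\le\max\{1,2|p|\}.
\end{equation}
So the $\phi_k$ are locally bounded, uniformly in $k$. A subsequence converges locally uniformly to a convex function $\phi$, which also satisfies \eqref{phiprop}.

\emph{Step 2: monotonicity.} Let $p(t)$ solve $\dot p=-A_+\T p$ on a compact interval on which $p\T B_+>0$. At a given time, let $\hat x=(\zeta,z)$ be a maximizer in \eqref{phik}. The gradient $\nu=(p,-z)$ of the maximized function is nonzero. So $V(r\hat x)=c$, and the Lagrange multiplier rule makes $\nu$ a positive multiple of $\nabla V(r\hat x)$. By \eqref{errors} and \eqref{maxbound},
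\[
\nu\T G(r\hat x)=p\T B_++O(1/k)>0
\]
for large $k$, uniformly on the interval. Then \eqref{strongx} gives $\nu\T F(r\hat x)<0$. Dividing by $r$,
\begin{equation}\label{key}
p\T A_+\zeta\le z\T A_0z+O(1/k)\le C/k,
\end{equation}
with $C$ independent of $k$ and $t$. Since $\zeta$ is a subgradient of $\phi_k$ at $p$, the Lipschitz function $t\mapsto\phi_k(p(t))$ has derivative at least $-p\T A_+\zeta\ge-C/k$ almost everywhere. In the limit, $\phi(p(t))$ is nondecreasing. Nonzero elements of $\Y$ have isolated zeros, so the same holds on intervals where $p\T B_+\ge0$.

\emph{Step 3: the gauge.} Let $h(p)=\inf\{a>0:\phi(p/a)\le1/4\}$. This is the Minkowski functional of a convex neighborhood of $0$, so it is sublinear. By \eqref{phiprop} it is not identically zero and satisfies \eqref{H2}. Step 2, applied to $p(t)/a$ for each $a>0$, gives \eqref{H1}. Hence $s\ge s^*$.

\medskip\noindent\emph{Proof of (b).} Take an $s_0$-gauge $h$ with $s_0<s$.

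\emph{Step 1: strictness.} The sublinear function $h_1(y)=\sup_{t\ge0}e^{-t}y(t)_-$ is positive for $y\ne0$, by \eqref{posicast}. If $y\ge0$ on $[0,t]$, then $h_1(S_ty)=e^th_1(y)$. So, for $\varepsilon>0$, the function $h_2=h+\varepsilon h_1$ satisfies
\begin{equation}\label{h2}
\nabla h_2(q)\T A_+\T q\le-\varepsilon h_1(q)
\end{equation}
at every point of differentiability with $q\T B_+>0$.

\emph{Step 2: smoothing.} We use a one-sided version of the regularization of support functions in \cite[Section 3.4]{Schneider}. Let $\varphi$ be a smooth probability density with compact support in $\{v:v\T B_+>0\}$, and let $C_0$ be the maximum of $h_2(-v)$ on that support. For $\eta>0$ set
\[
\tilde h(p)=\int h_2\big(p+\eta|p|v\big)\varphi(v)\,dv+(C_0+1)\eta|p| .
\]
For $v$ in the support, $(p,a)\mapsto h_2(p+av)+C_0a$ is sublinear and nondecreasing in $a$. Hence $\tilde h(p)-\eta|p|$ is sublinear. The substitution $q=p+\eta|p|v$ shows that $\tilde h$ is smooth for $p\ne0$. The remaining term $\eta|p|$ makes the Hessian of $\tilde h^2/2$ positive definite there.

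If $p\ne0$ and $p\T B_+\ge0$, then $q\T B_+>0$ for all $v$ in the support. Since $h_2$ is Lipschitz, \eqref{h2} gives
\begin{equation}\label{hstrict}
\nabla\tilde h(p)\T A_+\T p=\int\nabla h_2(q)\T A_+\T q\;\varphi(v)\,dv+O(\eta|p|)<0
\end{equation}
for all such $p$, once $\eta$ is small. Choosing first $\varepsilon$ and then $\eta$ small, Lemma \ref{lem} also gives $\tilde h(-p)\le s\tilde h(p)$ for all $p$.

\emph{Step 3: the CLF.} Let $W(\zeta)=\max_p\big(p\T\zeta-\tilde h(p)^2/2\big)$. This Legendre transform is $C^1$, convex, positive definite, and positively homogeneous of degree two. Substituting $p=-sq$ and using $s\tilde h(-q)\ge\tilde h(q)$ gives $W(-\zeta/s)\le W(\zeta)$. The relation $p=\nabla W(\zeta)$ is equivalent to $\zeta=\tilde h(p)\nabla\tilde h(p)$. So \eqref{hstrict} says that $\nabla W\T A_+\zeta<0$ whenever $\nabla W\T B_+\ge0$ and $\zeta\ne0$. By compactness of the unit sphere there are $\rho,c_1>0$ such that
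\[
u(\zeta)=\rho\,(\nabla W\T B_+)_-\qquad\text{satisfies}\qquad \nabla W\T(A_+\zeta+B_+u)\le-c_1|\zeta|^2 .
\]
Now $A_0$ is Hurwitz. Let $A_0\T P+PA_0=-I$ and $V=W(\zeta)+\varepsilon_1z\T Pz$. This $V$ is $s$-reciprocal. Since $0\le u\le C|\zeta|$, for small $\varepsilon_1>0$ there is $c_2>0$ with
\begin{equation}\label{decay}
\nabla V\T(Ax+Bu)\le-c_1|\zeta|^2-\varepsilon_1|z|^2+2\varepsilon_1z\T PB_0u\le-c_2|x|^2 .
\end{equation}
Replacing $Ax,B$ by $F,G$ changes the left side by $o(|x|^2)$. As $u\ge0$, condition \eqref{strongx} holds near $0$.

\medskip\noindent\emph{Proof of (c).} Here $F=Ax$ and $G=B$, so \eqref{decay} proves the second statement. For the first, repeat the proof of (a) with the compact set $K=\{V\le c\}$, taking $c$ so \emph{large} that $r\ge k|B|$. In Step 2, condition \eqref{weak} gives $\nu\T(A\hat x-B/r)<0$. This again implies \eqref{key}, and the rest is unchanged.
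\end{proof}

\begin{corollary}[Consequences for familiar CLFs]\label{cor}
Under the standing assumptions, let $V$ be a local strong CLF and let $d>0$.
\begin{enumerate}
\item[(i)] If $c_1\|\xi-\one\|^d\le V(\xi)\le c_2\|\xi-\one\|^d$ near $\one$, for some norm and some $c_1,c_2>0$, then $c_2/c_1\ge(s^*)^d$.
\item[(ii)] If $V(\one+x)=V_d(x)+o(|x|^d)$, with $V_d$ continuous, positive definite, and positively homogeneous of degree $d$, then $V_d(-x)\ge(s^*)^dV_d(x)$ for some $x\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\ln\xi=\xi-\one+o(|\xi-\one|)$, inequality \eqref{recip} holds near $\one$ whenever $s^d>c_2/c_1$ in case (i), and whenever $s^d>\max_{x\ne0}V_d(-x)/V_d(x)$ in case (ii). Apply Theorem \ref{thm-main}(a).
\end{proof}

Since $s^*>1$, a strong CLF cannot have a positive definite leading Taylor form of any degree. In particular, it cannot be a positive combination of Volterra terms $\Omega(\xi_1^{k_1}\cdots\xi_n^{k_n})$. For \eqref{pp} with $\mu=1$, any quadratic bounds on a strong CLF must have $c_2/c_1>37$.

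\begin{remark}[The nearly extremal CLFs are value functions]
For \eqref{loglin} and the CLF in Theorem \ref{thm-main}(b), put $q=-L_{f+g}V+\frac{\rho_1}{2}(L_gV)_-^2$. By \eqref{decay} and Young's inequality, $q\ge c_2|x|^2-u^2/(2\rho_1)$, which is positive definite for large $\rho_1$. Moreover,
\[
\min_{\omega\ge1}\Big[q+\frac{(\omega-1)^2}{2\rho_1}+L_fV+\omega L_gV\Big]=0,
\]
with minimizer $\omega^*=1+\rho_1(L_gV)_-$. So $\omega^*$ is globally stabilizing. It minimizes $\int_0^\infty[q+(\omega-1)^2/(2\rho_1)]\,dt$ among the inputs $\omega\ge1$ that drive $\xi$ to $\one$, and the minimum is $V(\xi(0))$. Thus requiring inverse optimality does not raise the least asymmetry. \hfill$\triangle$
\end{remark}

\section{Several Unstable Pairs: Sum Law and Maximum Law}\label{sec-laws}

On a logarithmic scale, each side of \eqref{bounds} is asymptotically attained. In this section $\chi$ has no real root.

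\begin{theorem}[Sum law for separated growth rates]\label{thm-sum}
Let $0<\delta\le1$, and suppose $\sigma_j-\sigma_{j+1}\ge\delta\sigma_1$ for $j=1,\dots,m$, where $\sigma_{m+1}=0$. Then, for all frequencies $\beta_j>0$,
\begin{equation}
\boxed{\ \Big|\ln s^*-\pi\sum_{j=1}^m\frac{\sigma_j}{\beta_j}\Big|\le C(\delta)\ }
\end{equation}
with a constant that depends only on $\delta$.
\end{theorem}

\begin{proof}
Rescaling time changes neither $s^*$ nor the $s_j$, so take $\sigma_1=1$. Then $m\le1/\delta$ and $\delta\le\sigma_j\le1$. By \eqref{bounds}, $s^*\le2^m\prod_js_j$. For the lower bound we build a function in $\Y$ in which the modes dominate one after another, each during a positive half-period.

\emph{Step 1: the test function.} Put $M=\pi/\delta^2$ and $T_0=(2\ln2)/\delta$. A mode with $T_j<2M+T_0$ has $s_j\le e^{2M+T_0}$ and can be absorbed into $C(\delta)$. If all modes are of this kind, $s^*\ge1$ finishes the proof. Otherwise renumber the remaining modes $1,\dots,k$ in order of decreasing $\sigma_j$. Set
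\[
\tau_0=0,\qquad\tau_j=\tau_{j-1}+T_j-2M,\qquad I_j=[\tau_{j-1},\tau_j],\qquad T=\tau_k\ge T_0 ,
\]
and let $d_j(t)$ be the distance from $t$ to $I_j$. Let $E_j$ be the multiples of $e^{-\sigma_jt}$ determined by $E_1(0)=1$ and $E_{j+1}(\tau_j)=E_j(\tau_j)$. Their envelope $E=\max_jE_j$ equals $E_j$ on $I_j$. Comparing $E_j$ with $E_{j-1}$ or $E_{j+1}$ gives
\begin{equation}\label{env}
E_j(t)\le E(t)\,e^{-\delta d_j(t)},\qquad 0\le t\le T .
\end{equation}
Define
\[
y=e^{T_0}\sum_{j=1}^kE_j\theta_j\in\Y,\qquad\theta_j(t)=\frac{\sin\big(\beta_j(t-\tau_{j-1}+M)\big)}{\beta_j}.
\]
As $\beta_jM\le\pi/2$, we have $\theta_j\ge2M/\pi=2/\delta^2$ on $I_j$, and $\theta_j(\tau_j)\le M$. Also $\theta_j$ is $1$-Lipschitz, so $\theta_j\ge-d_j$. By \eqref{env}, $E_j\theta_j\ge-E/\delta$ on $[0,T]$. Hence
\begin{equation}\label{ypos}
y(t)\ge e^{T_0}E(t)\Big(\frac2{\delta^2}-\frac{k-1}{\delta}\Big)\ge e^{T_0-t},\qquad0\le t\le T .
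\end{equation}

Give $\Y$ the norm $\|v\|=\sup_{t\ge0}e^{\delta t/2}|v(t)|$, for which $\|S_{T_0}v\|\le\|v\|/2$. For $t\ge T$, \eqref{env} at $T$ and $\sigma_j\ge\delta$ give $E_j(t)\le E(T)e^{-\delta d_j(t)}$. Also $|\theta_j(t)|\le M+d_j(t)$ and $d_j(t)\ge t-T$. Therefore
\begin{equation}\label{tail}
\|S_Ty\|\le e^{T_0}k\Big(M+\frac1\delta\Big)E(T),\qquad E(T)=\prod_{j=1}^ke^{-\sigma_j(T_j-2M)}\le\frac{e^{2Mk}}{s_1\cdots s_k}.
\end{equation}

\emph{Step 2: testing a gauge.} Let $h$ be an $s$-gauge, scaled so that its maximum on the unit ball is $1$, attained at $v$. By \eqref{ypos}, $v+y\ge0$ on $[0,T_0]$ and $y\ge0$ on $[0,T]$. Sublinearity, \eqref{H1}, and \eqref{H2} give
\begin{align*}
1=h(v)&\le h(v+y)+h(-y)\\
&\le h(S_{T_0}v)+h(S_{T_0}y)+s\,h(y)\\
&\le\tfrac12+(1+s)\,h(S_Ty)\ \le\ \tfrac12+2s\,\|S_Ty\| .
\end{align*}
With \eqref{tail}, this bounds $s$ below by $s_1\cdots s_k$ times a positive constant that depends only on $\delta$.
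\end{proof}

Near a multiple Hopf point the answer is different. The next theorem is proven in Appendix \ref{app-max}. It needs no nonresonance condition.

\begin{theorem}[Maximum law for weak instability]\label{thm-max}
Fix $0<\beta_1<\dots<\beta_m$. As $(\sigma_1,\dots,\sigma_m)\to0$ through positive values,
\begin{equation}
\boxed{\ \ln s^*=\big(1+o(1)\big)\,\pi\max_j\frac{\sigma_j}{\beta_j}\ }
\end{equation}
\end{theorem}

\begin{example}[Both laws in one family]
Fix $m$, and let the unstable eigenvalues be $j(\kappa\pm i)$, $j=1,\dots,m$. Each pair alone would give $\ln s^*=\pi\kappa$. Together they give
\[
\ln s^*\sim\pi\kappa\quad(\kappa\to0),\qquad\qquad\ln s^*=m\pi\kappa+O(1)\quad(\kappa\to\infty),
\]
by Theorem \ref{thm-max} and by Theorem \ref{thm-sum} with $\delta=1/m$. The additional modes cost nothing to first order when they are weakly unstable. When they are strongly unstable, each contributes its full exponent. \hfill$\triangle$
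\end{example}

\section{Conclusions}

For a single-input positive plant with a stabilizable, exponentially unstable linearization, the strong CLF condition forces asymmetry at arbitrarily small scales. No choice of contractor, control weight, or state cost in the direct designs of \cite{Krstic} avoids this, because the bound concerns the CLF itself. At a hyperbolic equilibrium whose unstable spectrum is one nonreal pair, the infimum of the asymmetry is exactly the open-loop growth over half a period.

The constructions are local, except for log-linear plants. For several pairs we have characterized $s^*$ and determined it asymptotically in two regimes, but we have no closed formula. The two laws suggest the bound $s^*\le s_1\cdots s_m$, which we have not proven.

\appendix

\section{Proof of Lemma \ref{lem}}\label{app-lemma}

By sublinearity and \eqref{H2}, $\mathcal N=\{h=0\}$ is a subspace, and $h(y+v)=h(y)$ for $v\in\mathcal N$. Suppose $0\ne v\in\mathcal N$. Since $v$ is analytic, after a change of sign we may assume $v\ge0$ on some interval $[-\varepsilon,0]$. By \eqref{H1}, $h(S_{-t}v)\le h(v)=0$ for $0\le t\le\varepsilon$. By analyticity in $t$, all shifts of $v$ lie in $\mathcal N$.

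Replacing $v$ by a shift of $\pm v$, we may now assume $v>0$ on an interval $[0,\tau]$. For any $y\in\Y$ and large $C$, we have $y+Cv\ge0$ on $[0,\tau]$. Hence
\[
h(y)=h(y+Cv)\le h(S_\tau y+CS_\tau v)=h(S_\tau y).
\]
Iterating, $h(y)\le h(S_{k\tau}y)\to0$ as $k\to\infty$. So $h\equiv0$, a contradiction. \hfill$\square$

\section{Proof of Theorem \ref{thm-max}}\label{app-max}

Let $\kappa=\max_j\sigma_j/\beta_j$. The lower bound $\ln s^*\ge\pi\kappa$ is in \eqref{bounds}. Fix $\vartheta>\pi$. We show that $\ln s^*\le\vartheta\kappa$ for small $\kappa$.

In this appendix, identify $\Y$ with $\mathbb C^m$ by $y(t)=\sum_j\operatorname{Re}\big(p_je^{(-\sigma_j+i\beta_j)t}\big)$. Then $y(0)=\ell(p):=\sum_j\operatorname{Re}p_j$. The shift is the flow of the vector field $D_0+D_\sigma$, where $D_0p=(i\beta_jp_j)_j$ and $D_\sigma p=(-\sigma_jp_j)_j$. Let $R_t$ be the flow of $D_0$. Choose $\eta\in(0,1/m]$ so that
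\begin{equation}\label{eta}
\beta_j+\eta(m\beta_m+3)\le\vartheta\beta_j/\pi\qquad\text{for all }j .
\end{equation}
Steps 1 and 2 do not involve the $\sigma_j$.

\emph{Step 1: counting sign changes.} We use the repeated-integration proof of the Sturm--Hurwitz theorem; see \cite{Eremenko}. Choose numbers $a_j>0$ and integers $k_j\ge0$, in the order $a_m,k_m,a_{m-1},k_{m-1},\dots$, so that
\begin{equation}\label{weights}
\frac{a_j}{a_l}\Big(\frac{\beta_j}{\beta_l}\Big)^{k_j}\le\frac{\sqrt\eta}{m}\qquad\text{for all }l\ne j .
\end{equation}
For $l>j$ this is achieved by taking $k_j$ large, and for $l<j$ by taking $a_l$ large. Let $|p|_a^2=\sum_ja_j^2|p_j|^2$. On the sphere $\mathbb S=\{|p|_a=1\}$, put
\[
w_j=a_j^2|p_j|^2,\qquad\bar\beta(p)=\sum_jw_j\beta_j .
\]
These quantities are even in $p$ and invariant under $R_t$.

Given $p\in\mathbb S$, let $j$ be the largest index with $w_j\ge\eta$. Then $\bar\beta(p)\le\beta_j+m\eta\beta_m$. From $|p_l|\le1/a_l$, $|p_j|\ge\sqrt\eta/a_j$, and \eqref{weights},
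\[
\sum_{l\ne j}|p_l|\beta_l^{-k_j}<|p_j|\beta_j^{-k_j}.
\]
So the $k_j$-fold primitive $\sum_l\operatorname{Re}\big(p_l(i\beta_l)^{-k_j}e^{i\beta_lt}\big)$ of $\ell(R_tp)$ alternates in sign at the extrema of its $j$th term. Each differentiation loses at most one sign change. Hence $\ell(R_tp)$ has at least $\beta_jT/\pi-k_j-2$ sign changes on $[0,T]$. Fix $T>\vartheta(\max_jk_j+2)/\eta$. By \eqref{eta}, the number $n(p)$ of sign changes on $[0,T]$ satisfies
\begin{equation}\label{count}
\vartheta\,n(p)>\big(\bar\beta(p)+2\eta\big)T,\qquad p\in\mathbb S .
\end{equation}

\emph{Step 2: a storage function.} We turn \eqref{count} into a pointwise inequality by an available-storage construction \cite{Willems}. A \emph{schedule} consists of a horizon $\tau\ge0$ and $N\ge0$ switching times $0\le t_1\le\dots\le t_N\le\tau$. It defines the sign $\epsilon(t)=(-1)^{\#\{l:\,t_l\le t\}}$. For a constant $L>0$, its reward from $p\in\mathbb S$ is
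\[
\int_0^\tau\Big[\bar\beta(p)+2\eta-L\big(\epsilon(t)\,\ell(R_tp)\big)_-\Big]dt-\vartheta N .
\]

We claim that, for large $L$, every schedule of horizon $T$ has nonpositive reward from every point of $\mathbb S$. Fix $p$. There are $n(p)+1$ disjoint subintervals of $[0,T]$ on which $\ell(R_tq)$ alternates in sign and is bounded away from zero, uniformly for $q$ near $p$. If $N\ge n(p)$, the reward from $q$ near $p$ is negative by \eqref{count}. If $N<n(p)$, then $\epsilon$ and $\ell(R_tq)$ have opposite signs on the whole of one subinterval, and a large $L$ makes the reward negative. Compactness of $\mathbb S$ proves the claim. Fix such an $L$.

Let $\psi(p)$ be the supremum of the rewards from $p$ over all schedules. If $\tau>T$, the last $T$ units of time form a schedule of horizon $T$ from $\pm R_{\tau-T}p$, and deleting them does not lower the reward. So the supremum may be restricted to $\tau\le T$. Thus $\psi$ is finite and Lipschitz on $\mathbb S$. Prepending a switch, or an interval without switches, gives
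\[
\psi(p)\ge\psi(-p)-\vartheta,\qquad
\psi(p)\ge\int_0^t\big[\bar\beta(p)+2\eta-L\,\ell(R_\tau p)_-\big]d\tau+\psi(R_tp).
\]
Hence $D_0\psi\le-\bar\beta-2\eta+L\ell_-$ almost everywhere on $\mathbb S$.

Average $\psi(Op)$ against a smooth probability density on the rotations $O$ of $\mathbb S$, supported near the identity. These rotations commute with $p\mapsto-p$, and $OD_0-D_0O$ is small. Since $\psi$ is Lipschitz and $\bar\beta,\ell_-$ are continuous, a sufficiently concentrated density gives a smooth function $\tilde\psi$ with
\begin{equation}\label{psi}
|\tilde\psi(p)-\tilde\psi(-p)|\le\vartheta,\qquad D_0\tilde\psi\le-\bar\beta-\eta\quad\text{wherever }\ell\ge0 .
\end{equation}

\emph{Step 3: the gauge.} Extend $\tilde\psi$ to be constant along rays, and put $h(p)=|p|_a\,e^{-\kappa\tilde\psi(p)}$, $h(0)=0$. For small $\kappa$, the Hessian of $h^2$ is positive definite for $p\ne0$, so $h$ is sublinear. On $\mathbb S\cap\{\ell\ge0\}$, using $\sum_jw_j\sigma_j\le\kappa\bar\beta$ and \eqref{psi},
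\[
(D_0+D_\sigma)\ln h=-\sum_jw_j\sigma_j-\kappa D_0\tilde\psi-\kappa D_\sigma\tilde\psi\ \ge\ \kappa\eta-O(\kappa^2)>0
\]
for small $\kappa$. By homogeneity this gives \eqref{H1}. The first inequality in \eqref{psi} gives \eqref{H2} with $s=e^{\vartheta\kappa}$. As $\vartheta>\pi$ was arbitrary, the theorem follows. \hfill$\square$

\end{document}
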